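\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\Poi}{\mathbf P}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\CW}{\mathcal{CW}}
\newcommand{\SCW}{\mathcal{SCW}}
\DeclareMathOperator{\Cpl}{Cpl}
\DeclareMathOperator{\Leb}{Leb}

\title[When all adapted topologies are equal]{When all adapted topologies are equal:\\ Vershik's criterion for pure jump processes}
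\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In finite discrete time the adapted Wasserstein distance, the causal distances and Hellwig's information topology define the same convergence of stochastic processes. The known extension to continuous time relaxes the causality constraint. We determine when the unrelaxed statement holds at a \emph{pure jump process}, that is, at a c\`adl\`ag process whose jump measure has an absolutely continuous compensator and represents all martingales of the natural filtration. Paths are compared in the uniform distance, and information is measured by the jump intensities.

Our main result is that these adapted topologies agree at such a process if and only if its filtration can be immersed in that of a Poisson random measure, and that this happens if and only if two copies of the process can be coupled bicausally, and arbitrarily closely, \emph{with only finitely many common jumps}. The second equivalence extends Vershik's standardness criterion to pure jump filtrations in continuous time. If the jump kernel is diffuse and infinite, the same condition decides whether the filtration is generated by a Poisson random measure. As an application, uniformly elliptic $\alpha$-stable-like processes with even jump kernels and H\"older exponent above $\max(0,\alpha-1)$ generate the filtration of a stable process.
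\end{abstract}

\maketitle

{\bf Keywords:} adapted Wasserstein distance, causal optimal transport, Hellwig's information topology, Vershik's standardness criterion, immersion of filtrations, Poisson random measure

\section{Introduction}

\subsection{Outline}
Backhoff-Veraguas, Bartl, Beiglb\"ock and Eder \cite{BBBE} proved that several ways of comparing stochastic processes together with their flow of information lead to one topology, provided that there are finitely many time steps. In particular, if the one-step predictions of two models are close in law, then the models can be run side by side, without either seeing the future of the other, so that their paths stay close.

In continuous time, Bartl, Beiglb\"ock, Pammer, Schrott and Zhang \cite{BBPSZ} recover the equality of topologies by allowing each model to see a little of the future of the other. They also observe that it fails for exactly bicausal couplings, which are the ones used in \cite{BT,La}. This leaves the question at which processes the exact statement is true.

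We answer this question for pure jump processes, and find that it is an older question in disguise. A jump process with absolutely continuous characteristics is always driven by a Poisson random measure in the weak sense \cite{CJ}. The \emph{innovation problem} \cite{Ts98} asks whether it can be produced from such a noise alone, in real time, without the noise revealing its future. For sequences indexed by the negative integers, Vershik \cite{Ve} solved the corresponding problem by a criterion which can be phrased through couplings of the sequence with itself \cite{ES}. In that setting the only obstruction sits in the remote past. For a process with infinitely many jumps in each interval, an obstruction may appear at any time.

Theorem \ref{thm:main} gives a self-coupling criterion which solves the innovation problem for pure jump processes, and shows that the same criterion decides whether the adapted topologies are equal. We first describe the objects involved.

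\subsection{Pure jump processes}
Let $(\X,\rho)$ be a Polish metric space with $\rho\le1$ and let $\Omega$ be the space of c\`adl\`ag paths $[0,1]\to\X$ with the Skorokhod topology. We write $\rho_\infty$ for the uniform distance on $\Omega$ and $\rho_S\le\rho_\infty$ for the usual Skorokhod distance. The natural filtration of a process $X$, completed and made right-continuous, is denoted by $\F^X$.

Put $E:=\{(x,y)\in\X^2:x\ne y\}$ and $E_k:=\{(x,y):\rho(x,y)>1/k\}$. The jump measure $J$ of $X$ has a unit mass at $(t,Z_t)$ whenever $Z_t:=(X_{t-},X_t)$ lies in $E$. Let $\J$ be the set of laws on $\Omega$ under which the $\F^X$-compensator of $J$ has the form $K_t(dz)\,dt$. We call $K$ the \emph{jump kernel}.

\begin{definition}
A law $\mu\in\J$ is a \emph{pure jump law} if every square-integrable $\F^X$-martingale is the sum of a constant and a stochastic integral with respect to $J(dt,dz)-K_t(dz)\,dt$. It is a \emph{step law} if $X_0$ is deterministic, $K_t(E)$ is bounded and $X$ is constant between its jumps.
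\end{definition}

Step laws are pure jump laws. So is the law of any semimartingale with deterministic starting point, absolutely continuous characteristics and no continuous martingale part, if it is determined by these characteristics \cite[III.4.37, III.4.29]{JS}.

\begin{remark}
The definition covers an intrinsically defined class of filtrations. Let $\F$ satisfy the usual conditions, with $\F_0$ trivial and $\F_1$ generated up to null sets by a countable algebra $\{A_k\}$. Suppose that all square-integrable martingales are purely discontinuous and have absolutely continuous predictable quadratic variation. Then $X_t:=(\P(A_k|\F_t))_k\in[0,1]^\N$ generates $\F$ and has a pure jump law. Indeed, each coordinate is the compensated sum of its jumps, and the coordinates span a dense set of martingales.
\end{remark}

\subsection{Adapted and causal Wasserstein distances}
A process $X$ is \emph{immersed} in a filtration $\G$ if it is $\G$-adapted and all $\F^X$-martingales are $\G$-martingales. A coupling $(X,Y)$ of $\mu$ and $\nu$ is \emph{causal} if $X$ is immersed in $\F^{X,Y}$, and \emph{bicausal} if both $X$ and $Y$ are. With $\Cpl_c$ and $\Cpl_{bc}$ denoting these sets of couplings, let
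\begin{align*}
\CW(\mu,\nu)&:=\inf\{\E^\pi\rho_\infty(X,Y):\pi\in\Cpl_c(\mu,\nu)\},\\
\SCW(\mu,\nu)&:=\max(\CW(\mu,\nu),\CW(\nu,\mu)),\\
\AW(\mu,\nu)&:=\inf\{\E^\pi\rho_\infty(X,Y):\pi\in\Cpl_{bc}(\mu,\nu)\}.
\end{align*}
No time lag is allowed in these definitions.

\subsection{The information topology}
Hellwig's topology \cite{He} compares the joint laws of the past and of the prediction made from it. By \cite[Section 3]{BBBE}, in discrete time it suffices to predict one step ahead. For a jump process the one-step prediction is $K_t(dz)\,dt$.

A \emph{test function} is a bounded Lipschitz function on $\X^2$ which vanishes outside some $E_k$. For such $\varphi$ the process $K(\varphi):=(\int\varphi\,dK_t)_{t}$ is a random element of $L^1[0,1]$. We say that $\mu_n\to\mu$ in the \emph{information topology} on $\J$ if, for all test functions $\varphi_1,\dots,\varphi_l$, the laws of
\[
\big(X,K(\varphi_1),\dots,K(\varphi_l)\big)\in\Omega\times L^1[0,1]^l
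\]
converge weakly. Here $K$ is computed under $\mu_n$ and $\mu$, respectively.

\begin{remark}
This is more than convergence in the relaxed sense of \cite{BBPSZ}. Poisson processes with intensity $1+\sin(nt)$ converge to the standard Poisson process in the relaxed sense, but not in the information topology. By Lemma \ref{lem:causal} below they do not converge in $\AW$ either. Thus convergence of the intensities cannot be dispensed with.
\end{remark}

\subsection{Standardness and self-couplings}
A \emph{Poisson noise} is a Poisson random measure $N$ on $[0,1]\times\R_+$ with intensity $dt\,du$. We denote its law by $\Poi$. Every L\'evy process without Gaussian part whose L\'evy measure is diffuse and infinite generates the same filtration as some Poisson noise, and conversely.

\begin{definition}
A law $\mu$ is \emph{standard} if there are a Poisson noise $N$ and a process $X\sim\mu$ which is immersed in $\F^N$.

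It satisfies the \emph{self-coupling criterion} if for every $\varepsilon>0$ there is a bicausal coupling $(X,X')$ of $\mu$ with itself such that $\E\rho_S(X,X')<\varepsilon$ and such that, almost surely, there are only finitely many times at which both $X$ and $X'$ jump.
\end{definition}

Standardness asks for a noise which produces the process. The self-coupling criterion mentions no noise at all.

\subsection{Main result}

\begin{theorem}\label{thm:main}
For a pure jump law $\mu$ the following are equivalent.
\begin{enumerate}
\item\label{it:st} $\mu$ is standard.
\item\label{it:sc} $\mu$ satisfies the self-coupling criterion.
\item\label{it:step} There are step laws $\mu_n$ with $\AW(\mu,\mu_n)\to0$.
\item\label{it:top} All adapted topologies are equal at $\mu$, in the sense that for every sequence $(\mu_n)_n$ in $\J$ the statements
\begin{gather*}
\AW(\mu,\mu_n)\to0,\qquad\SCW(\mu,\mu_n)\to0,\qquad\CW(\mu,\mu_n)\to0,\\
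\mu_n\to\mu\text{ in the information topology}
\end{gather*}
are equivalent.
\end{enumerate}
\end{theorem}

No Markov property, moment condition or regularity of the jump kernel is assumed. The next example shows that the four conditions can fail.

\begin{example}\label{ex:vershik}
Let $(\xi_n)_{n\le0}$ be a sequence of finite-valued random variables with trivial tail $\sigma$-field. Let $S_n$ be uniform on $(2^{n-1},2^n)$, independently of each other and of $\xi$. Let the $n$-th coordinate of $X_t$ be a blank symbol for $t<S_n$ and $\xi_n$ for $t\ge S_n$. This process takes values in a compact product space. Its law is a pure jump law, since $\F^X_0$ is trivial and there are finitely many jumps after any positive time.

If $X$ is immersed in $\F^N$, then $\xi$ is immersed in $(\F^N_{2^n})_{n\le 0}$, which is generated by an independent sequence. For Vershik's examples this is impossible \cite{Ve,Sm,ES}.

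The same construction shows that Theorem \ref{thm:main} contains the discrete criterion of \cite{ES} for such sequences. Suppose that there are arbitrarily close bicausal self-couplings of $\xi$, each independent up to some time $n_0$, which we may take as negative as we like. Use independent times $S_n,S_n'$ for $n\le n_0$ and equal ones for $n>n_0$. This verifies \eqref{it:sc}, so $\xi$ can be immersed in the filtration of an independent sequence.
\end{example}

\subsubsection{Filtrations generated by a L\'evy process}
The noise in the definition of standardness may carry more information than the process. The next result says when the two can be made to carry exactly the same information.

\begin{theorem}\label{thm:iso}
Let $\mu$ be a pure jump law. Then $\F^X$ is generated by a Poisson noise if and only if $\mu$ satisfies the self-coupling criterion and $K_t$ is diffuse and of infinite mass, $dt\otimes\mu$-almost everywhere. In this case the couplings under which $\F^X=\F^N$ form a dense $G_\delta$ subset of $\Cpl_{bc}(\mu,\Poi)$.
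\end{theorem}

\subsubsection{Stable-like processes}

\begin{theorem}\label{thm:stable}
Let $0<\alpha<2$ and $\max(0,\alpha-1)<\beta\le1$. Let $\kappa:\R^d\times\R^d\to[1/c,c]$ be Borel, with
\[
\kappa(x,z)=\kappa(x,-z),\qquad|\kappa(x,z)-\kappa(y,z)|\le c|x-y|^\beta .
\]
Let $X$ be a semimartingale in $\R^d$ with deterministic starting point and characteristics $(0,\,0,\,\kappa(X_{t-},z)|z|^{-d-\alpha}dz\,dt)$ for an odd truncation function. Then the law of $X$ is a standard pure jump law, and $\F^X$ is generated by a rotation invariant $\alpha$-stable process.
\end{theorem}

Such processes exist and are unique in law, see \cite{CZ}. They include the solutions of $dX=\phi(X_-)\,dL$, where $L$ is a one-dimensional symmetric $\alpha$-stable process and $\phi$ is $\beta$-H\"older and bounded between positive constants. Bass, Burdzy and Chen \cite{BBC} showed that pathwise uniqueness can fail for this equation whenever $\beta<\min(1,1/\alpha)$. For $\alpha<(1+\sqrt5)/2$ this range overlaps with ours. In the overlap the solution is still a non-anticipative function of a stable process, with a non-anticipative inverse.

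\subsection{Further remarks on related work}

\subsubsection{Adapted transport}
In finite discrete time the analogue of \eqref{it:top} holds at every law. This is due to \cite{BBBE}, except for the one-sided condition $\CW(\mu,\mu_n)\to0$, which was added by Pammer \cite{Pa}. The relaxed continuous time version is \cite[Theorem 1.1]{BBPSZ}. Bicausal Monge couplings were shown to be dense, under suitable assumptions, by Beiglb\"ock, Pammer and Schrott \cite{BPS} in discrete time, by \'Emery \cite{Em} for Brownian motion, and by Cont and Lim \cite{CL} for diffusions with strong solutions. The last assertion of Theorem \ref{thm:iso} is a counterpart for jump processes.

\subsubsection{Classification of filtrations}
Work in continuous time has concentrated on Brownian noise. Dubins, Feldman, Smorodinsky and Tsirelson \cite{DFST} showed that the martingale representation property does not make a filtration Brownian. Tsirelson \cite{Ts97} introduced a self-coupling property, cosiness, as a necessary condition. \'Emery \cite{Em} found a necessary and sufficient self-coupling condition for filtrations which are already known to be Brownian after each positive time. We are not aware of an earlier such criterion for jump filtrations, where we make no assumption about positive times. Our results say nothing about filtrations with non-constant continuous martingales.

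\subsubsection{Methods}
Property \eqref{it:top} plays the role of Ornstein's `finitely determined' \cite{Or}. The use of Baire's theorem on a space of couplings goes back to Burton and Rothstein. Hoffman and Rudolph \cite{HR} carried out this scheme for one-sided Bernoulli shifts, using what we call bicausal couplings. The separation of large and small jumps in Section \ref{sec:self} is related to Meyer's piecing-together construction \cite{Me}. The coupling in Section \ref{sec:stable} is a variant of the refined basic coupling of Luo and Wang \cite{LW}.

The main new step is Proposition \ref{prop:presample}. If two copies share only large jumps, then all the randomness in the small jumps of the first copy can be disclosed at time zero without disclosing anything about the second copy.

\section{Preparations}\label{sec:prep}

The proof of Theorem \ref{thm:main} passes through an auxiliary property. Call $\mu$ \emph{approximately standard} if for every $\varepsilon>0$ there are $\pi\in\Cpl_{bc}(\mu,\Poi)$ and a Borel map $\Phi$ with $\E^\pi\rho_S(X,\Phi(N))<\varepsilon$.

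In Section \ref{sec:causal} we prove the implications between the topologies which hold at every law, and $\eqref{it:top}\Rightarrow\eqref{it:step}\Rightarrow$ approximately standard.

In Section \ref{sec:self} we prove $\eqref{it:st}\Rightarrow\eqref{it:sc}\Rightarrow$ approximately standard.

In Section \ref{sec:equal} we show that approximately standard pure jump laws satisfy \eqref{it:top}.

In Section \ref{sec:baire} we prove $\eqref{it:top}\Rightarrow\eqref{it:st}$, which completes Theorem \ref{thm:main}, and then Theorem \ref{thm:iso}. Section \ref{sec:stable} contains the proof of Theorem \ref{thm:stable}.

\subsection{Notation}
Filtrations are always completed and made right-continuous. Stopping times take values in $[0,1]\cup\{\infty\}$. A process which is predictable for a natural filtration has a version which is a Borel function of $t$ and of the path on $[0,t)$. We always use such versions and call them \emph{predictable functionals}.

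A \emph{grid functional} is one which, for some dyadic grid $t_j=j2^{-l}$, is given on $(t_j,t_{j+1}]$ by a bounded continuous function of the values of the path at $t_0,\dots,t_j$. Grid functionals form an algebra which generates the predictable $\sigma$-field. They are therefore dense in $L^1$ of every finite measure on it.

We fix a version of $K$ with $K_t(E_k)<\infty$ for all $t,k$ and all paths. For $r\in\N$ let
\[
\Gamma^r_t:=E_k,\qquad\text{where $k$ is the largest integer $\le r$ with $K_t(E_k)\le r$.}
\]
(Note that $E_1=\emptyset$.) A jump at time $t$ is \emph{$r$-large} if $Z_t\in\Gamma^r_t$. The $r$-large jumps have intensity at most $r$, and each jump is $r$-large for all sufficiently large $r$.

\subsection{Couplings}
A coupling $(X,Y)$ is causal if and only if
\begin{equation}\label{eq:causal}
\E[f(X)\,g(Y_{\cdot\wedge t})]=0
\end{equation}
for all $t$ and all bounded Borel $f,g$ with $\E[f(X)|\F^X_t]=0$. It suffices to check countably many of these identities. Couplings with fixed marginals converge weakly if and only if the integrals of $f\otimes g$ converge for all bounded Borel $f,g$. Hence the sets $\Cpl_{bc}$ are compact and metrizable. A Poisson noise is immersed in $\G$ if and only if its $\G$-compensator is $dt\,du$, and an adapted point measure with this compensator and at most one atom at each time is a Poisson noise.

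To \emph{glue} bicausal couplings $(X,Y)$ and $(Y,W)$ means to make $X$ and $W$ conditionally independent given $Y$. The conditional law of $W_{\cdot\wedge t}$ given $(X,Y)$ is then $\F^Y_t$-measurable. So $(X,Y)$, and with it $X$, is immersed in $\F^{X,Y,W}$. By symmetry, $(X,W)$ is bicausal.

We will also use the following fact about convergence in law in Polish spaces, valid for Borel maps $a$:
\begin{equation}\label{eq:triple}
\begin{gathered}
(X^n,A^n)\to(X,a(X))\ \text{ and }\ (X^n,B^n)\to(X,B)\\
\text{imply}\quad(X^n,A^n,B^n)\to(X,a(X),B).
\end{gathered}
\end{equation}
Indeed, the triples are tight and there is only one possible limit.

\subsection{Martingales and point processes}
If $X$ is immersed in $\G$, then compensators and stochastic integrals computed in $\F^X$ remain valid in $\G$. Suppose that $X$ has a pure jump law. A square-integrable $\F^X$-martingale $M$ is then purely discontinuous, and $\Delta M_t=h_t(Z_t)1_E(Z_t)$ for a predictable functional $h$. This has two consequences.
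\begin{enumerate}
\item[(M1)] If $X$ is immersed in $\G$ and $L$ is a bounded $\G$-martingale which never jumps together with $X$, then $[M,L]=0$, so $ML$ is a $\G$-martingale.
\item[(M2)] For an $\F^X$-stopping time $\tau\le1$, the $\sigma$-field $\F^X_\tau$ is generated by $(\tau,X_{\cdot\wedge\tau})$ up to null sets. Indeed, $M_\tau=M_{\tau-}+\Delta M_\tau$ is a function of this pair.
\end{enumerate}

If a counting process $C$ has a continuous compensator $A$, then stopping when $A$ exceeds $\varepsilon$ gives
\begin{equation}\label{eq:lenglart}
\P(C_1>0)\le\varepsilon+\P(A_1>\varepsilon).
\end{equation}

The next lemma is the bounded case of the classical representation theorem \cite[Theorem II.7.4]{IW}.

\begin{lemma}\label{lem:rep}
Let $\xi$ be a $\G$-adapted marked point process with marks in a standard Borel space $S$ and compensator $k_t(ds)\,dt$. Let $\delta_t:\R_+\to S\cup\{\partial\}$ be predictable and equal to $\partial$ outside a fixed bounded set, and suppose that it maps Lebesgue measure to $k_t$ on $S$. Then, on an extension in which $\G$ is immersed, there is an immersed Poisson noise $N$ such that $\xi$ consists of the points $(t,\delta_t(u))$, where $(t,u)$ runs over the atoms of $N$ with $\delta_t(u)\neq\partial$. If $\delta$ is a predictable functional of $\xi$, then $\xi$ is a function of $N$.
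\end{lemma}

\begin{proof}
Lift each point $(t,s)$ of $\xi$ to $(t,u)$, where $u$ is drawn at time $t$ from Lebesgue measure conditioned on $\delta_t(u)=s$. Add those atoms of an independent Poisson noise which satisfy $\delta_t(u)=\partial$. The result has compensator $dt\,du$. The last claim follows by recursion over the finitely many atoms in the bounded set.
\end{proof}

If $k_t(S)$ is bounded, a suitable $\delta$ is obtained by embedding $S$ in $\R$ and taking the quantile function of $k_t$.

\section{Causal convergence implies convergence in the information topology}\label{sec:causal}

Clearly $\CW\le\SCW\le\AW$. The following lemma continues this chain. Here and below, objects belonging to $X^n\sim\mu_n$ carry the superscript $n$.

\begin{lemma}\label{lem:causal}
Let $\mu,\mu_n\in\J$. If $\CW(\mu,\mu_n)\to0$, then $\mu_n\to\mu$ in the information topology.
\end{lemma}

\begin{proof}
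Take causal couplings $(X,X^n)$ with $\rho_\infty(X,X^n)\to0$ in probability. It suffices to prove that $K^n(\varphi)-K(\varphi)\to0$ in $L^1[0,1]$, in probability, for every test function $0\le\varphi\le1$. Put $A_t:=\sum_{s\le t}\varphi(Z_s)$ and define $A^n$ in the same way.

Fix $R>1>\varepsilon>0$. Choose a grid functional $a\ge0$ such that $\int_0^1|K_t(\varphi)-a_t(X)|\,dt<\varepsilon/2$ with probability at least $1-\varepsilon$. Let
\[
V_t:=\sum_{s\le t}|\varphi(Z^n_s)-\varphi(Z_s)|+\int_0^t|K_s(\varphi)-a_s(X^n)|\,ds .
\]
Uniform convergence of the paths gives $\limsup_n\P(V_1\ge\varepsilon)\le\varepsilon$. Set
\[
S:=\inf\{t:V_t\ge\varepsilon\},\qquad T:=1\wedge\inf\Big\{t:A^n_t+\int_0^ta_s(X^n)\,ds\ge R\Big\},
\]
and let $H_t$ be the sign of $K^n_t(\varphi)-a_t(X^n)$. Since $H1_{[0,T]}$ is $\F^{X^n}$-predictable,
\[
\E\int_0^T|K^n_t(\varphi)-a_t(X^n)|\,dt=\E\int_0^TH_t\,\big(dA^n_t-a_t(X^n)\,dt\big).
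\]
On $[0,S\wedge T]$ we replace the integrator by $dA_t-K_t(\varphi)\,dt$. The error is at most $V_{S\wedge1}\le\varepsilon+1_{\{V_1\ge\varepsilon\}}$. The new integral has expectation zero, because $X$ is immersed in $\F^{X,X^n}$ and $A_{S\wedge T}$ is bounded. The integral over $(S\wedge T,T]$ is at most $(R+1)1_{\{V_1\ge\varepsilon\}}$. Hence
\[
\limsup_n\E\int_0^T|K^n_t(\varphi)-a_t(X^n)|\,dt\le(R+3)\varepsilon .
\]
Moreover,
\[
\P(T<1)\le\P(V_1\ge\varepsilon)+\P\Big(A_1+\int_0^1K_t(\varphi)\,dt\ge R-1\Big).
\]
Choosing first $R$ large and then $\varepsilon$ small proves the claim.
\end{proof}

\begin{lemma}\label{lem:sample}
For every pure jump law $\mu$ there are step laws $\mu_n$ with $\CW(\mu,\mu_n)\to0$. In particular \eqref{it:top} implies \eqref{it:step}.
\end{lemma}

\begin{proof}
Observe $X$ at time $0$, at its $n$-large jumps, and at the jump times of an independent Poisson process of rate $n$. Let $X^n_t$ be the last value observed up to time $t$. The jumps of $X^n$ have intensity at most $2n$, so $X^n$ has a step law. The coupling $(X,X^n)$ is causal. For fixed $\varepsilon>0$, all jumps of $X$ of size greater than $\varepsilon$ are eventually observed, and the longest gap between observations tends to $0$ in probability. Hence $\P(\rho_\infty(X,X^n)>2\varepsilon)\to0$.
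\end{proof}

\begin{lemma}
Condition \eqref{it:step} implies that $\mu$ is approximately standard.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:rep}, a process $X^n$ with a step law is a function of a Poisson noise $N$ for which $(X^n,N)$ is bicausal. Glue this coupling with an almost optimal bicausal coupling of $X$ and $X^n$.
\end{proof}

\section{The self-coupling criterion}\label{sec:self}

Throughout this section $\mu$ is a pure jump law. Necessity of the criterion is the easy direction.

\begin{lemma}
If $\mu$ is standard, it satisfies the self-coupling criterion.
\end{lemma}

\begin{proof}
Let $X=\Phi(N)$ be immersed in $\F^N$. The number of jumps of $X$ in $E_k$ has a continuous $\F^N$-compensator, and $\F^N$-local martingales jump only at the times of atoms of $N$. So $X$ jumps only at these times.

Let $N'$ agree with $N$ on $\{u\le r\}$ and be independently resampled on $\{u>r\}$. Put $X':=\Phi(N')$. Both noises are immersed in $\F^{N,N'}$, so $(X,X')$ is bicausal. Common jumps occur only at the finitely many atoms with $u\le r$. Since $\Phi(N)$ is a limit in probability of functions of these atoms, $\E\rho_S(X,X')\to0$ as $r\to\infty$.
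\end{proof}

The converse takes two steps, and both rest on the following identity.

\begin{lemma}\label{lem:identity}
Let $\sigma>0$ be a stopping time such that $1_{\{\sigma\le t\}}$ has a continuous compensator $A$, and let $M$ be a bounded martingale. Then
\[
\widetilde M_t:=e^{-A_t}\big(M_{t\wedge\sigma}+1_{\{\sigma\le t\}}M_{\sigma-}\big)
\]
is a bounded martingale.
\end{lemma}

\begin{proof}
As $dA$ is carried by $[0,\sigma]$, integration by parts gives
\[
d\widetilde M_t=e^{-A_t}\,dM_{t\wedge\sigma}+e^{-A_t}M_{t-}\,d(1_{\{\sigma\le t\}}-A_t).\qedhere
\]
\end{proof}

\subsection{Removing the small common jumps}

\begin{lemma}\label{lem:split}
Suppose that $\mu$ satisfies the self-coupling criterion. For every $\varepsilon>0$ there are $r\in\N$ and a bicausal self-coupling $(X,X')$ with $\E\rho_S(X,X')<\varepsilon$ such that, almost surely, the jump of $X$ at every common jump time is $r$-large.
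\end{lemma}

\begin{proof}
Start with a bicausal self-coupling $\pi$ with finitely many common jumps and $\E\rho_S(X,X')<\varepsilon/2$. Let $\G:=\F^{X,X'}$. Let $\sigma$ be the first common jump time at which the jump of $X$ is not $r$-large. For large $r$ we have $\P(\sigma\le1)<\varepsilon/4$. Being a jump time of $X$, the time $\sigma$ is totally inaccessible. So its compensator $A$ is continuous, and $\E A_1<\varepsilon/4$.

Let $P_t$ and $P'_t$ be c\`adl\`ag versions of the conditional laws of $X$ and $X'$ given $\G_t$. Integration against $P_t$ and $P_{t-}$ yields optional and predictable projections, respectively. Define a measure on $\Omega^2$ by
\[
\tilde\pi:=\E\Big[1_{\{\sigma=\infty\}}e^{-A_1}\delta_{(X,X')}+1_{\{\sigma\le1\}}e^{-A_\sigma}\big(P_\sigma\otimes P'_{\sigma-}+P_{\sigma-}\otimes P'_\sigma\big)\Big].
\]
In words, the unwanted common jump is replaced by two separate jumps, each of the same rate, after either of which the copies continue independently.

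Let $f$ be bounded and Borel and put $M_t:=P_t(f)$. By Lemma \ref{lem:identity},
\[
\int f\otimes1\,d\tilde\pi=\E\widetilde M_1=\int f\,d\mu .
\]
Suppose now that $\E[f(X)|\F^X_s]=0$ and that $g$ is a bounded Borel function of the path up to time $s$. By immersion $M$ vanishes on $[0,s]$. Thus $\widetilde M_s=0$, and the event $\{\sigma\le s\}$ contributes nothing to $\int f\otimes g\,d\tilde\pi$ or to $\widetilde M_1$. On $\{s<\sigma\le1\}$ we have $P'_\sigma(g)=P'_{\sigma-}(g)=g(X')$. Therefore
\[
\int f\otimes g\,d\tilde\pi=\E[g(X')\widetilde M_1]=\E[g(X')\widetilde M_s]=0 .
\]
The same computations apply with the coordinates exchanged, so $\tilde\pi\in\Cpl_{bc}(\mu,\mu)$. The first term in $\tilde\pi$ is dominated by $\pi$ and has mass greater than $1-\varepsilon/2$. Hence $\int\rho_S\,d\tilde\pi<\varepsilon$.

It remains to look at the common jumps under the two product measures. Before $\sigma$ the paths agree with $X$ and $X'$, so these jumps are $r$-large. The predictable projection of the indicator of the jump times of $X$ is zero. Thus $P_{\sigma-}$ is carried by paths which are continuous at $\sigma$, and so is $P'_{\sigma-}$. Hence there is no common jump at $\sigma$. Finally, a $\G_\sigma$-measurable time which is greater than $\sigma$ is predictable. So $P_\sigma$ and $P'_\sigma$ have no fixed jump times after $\sigma$, and by independence there are no common jumps after $\sigma$.
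\end{proof}

\subsection{Disclosing the small jumps in advance}

\begin{proposition}\label{prop:presample}
Let $(X,X')$ be a bicausal self-coupling of $\mu$ such that the jump of $X$ at every common jump time is $r$-large. Then, on an extension, there are a filtration $\HH$, an $\HH_0$-measurable variable $U$ with values in $[0,1]^{\N}$ and a Poisson noise $N$ such that $X'$ and $N$ are immersed in $\HH$ and $X$ is a function of $(U,N)$.
\end{proposition}

\begin{proof}
Let $\G:=\F^{X,X'}$. Put $\tau_0:=0$ and let $\tau_1,\tau_2,\dots$ be the successive times of the $r$-large jumps of $X$, with $\tau_j=\infty$ after the last one. We will construct $U=(U_j)_{j\ge0}$ so that $U_j$ encodes how $X$ would continue after $\tau_j$ if no further large jump occurred.

\emph{Step 1: the continuation without large jumps.} Fix $j$. The compensator of $1_{\{\tau_{j+1}\le t\}}$ is
\[
B_t:=\int_0^t1_{\{\tau_j<s\le\tau_{j+1}\}}K_s(\Gamma^r_s)\,ds\le r .
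\]
Therefore $D_t:=e^{B_t}1_{\{t<\tau_{j+1}\}}$ is a bounded $\F^X$-martingale, equal to $1$ up to time $\tau_j$. Let $Q$ be the probability $D_1\cdot\mu$ on $\Omega$, and put $\Xi_j:=(\tau_j\wedge1,X_{\cdot\wedge\tau_j})$.

Choose a Borel map $\Psi_j$ such that $\Psi_j(\xi,\cdot)$ sends Lebesgue measure on $[0,1]$ to $Q(\,\cdot\,|\,\Xi_j=\xi)$. Disintegrate the law of $(\Psi_j(\Xi_j,u),u)$ under $Q\otimes du$ as $Q(d\omega)\zeta(\omega,du)$. The kernel $\zeta$ satisfies, $Q$-almost surely,
\begin{equation}\label{eq:zeta}
\E^Q[\zeta\,|\,\Xi_j]=\Leb,\qquad\zeta\big(X,\{u:\Psi_j(\Xi_j,u)=X\}\big)=1 .
\end{equation}

\emph{Step 2: a martingale which does not react to large jumps.} Let $m_t:=\E^\mu[D_1\zeta\,|\,\F^X_t]$. This is a c\`adl\`ag martingale with values in the measures on $[0,1]$. Its total mass is $D_t$, so it vanishes from time $\tau_{j+1}$ on. By Lemma \ref{lem:identity},
\[
L^j_t:=e^{-B_t}\big(m_t+1_{\{\tau_{j+1}\le t\}}m_{\tau_{j+1}-}\big)
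\]
is an $\F^X$-martingale, and its values are probability measures. By \eqref{eq:zeta} and (M2) it equals $\Leb$ up to and including time $\tau_j$. By construction it is continuous at $\tau_{j+1}$ and constant afterwards. In particular it is continuous at all large jumps of $X$.

Given $(X,X')$, draw the variables $U_j$ independently with laws $L^j_1$. We claim that almost surely
\begin{equation}\label{eq:follow}
X_t=\Psi_j(\Xi_j,U_j)_t\qquad\text{for }\tau_j\le t<\tau_{j+1},\ t\le1 .
\end{equation}
By right-continuity it suffices to consider a fixed $t$. Let $\chi(u)$ be the indicator of the event that $\tau_j\le t<\tau_{j+1}$ and $X_t\ne\Psi_j(\Xi_j,u)_t$. It is measurable for the product of $\F^X_t$ and the Borel sets. Hence, by \eqref{eq:zeta},
\[
\E\chi(U_j)=\E\int\chi\,dL^j_t=\E\Big[e^{-B_t}\!\int\chi\,dm_t\Big]=\E^Q\Big[e^{-B_t}\!\int\chi\,d\zeta\Big]=0 .
\]

\emph{Step 3: enlarging the filtration.} Let $\HH$ be generated by $\G_t\vee\sigma(U)$. For bounded Borel $g_0,\dots,g_k$ put $g(U):=\prod_{j\le k}g_j(U_j)$ and $L_t:=\prod_{j\le k}L^j_t(g_j)$. The factors of $L$ move on disjoint stochastic intervals. So $L$ is a bounded $\F^X$-martingale, hence a $\G$-martingale, and $L_t=\E[g(U)|\G_t]$. It jumps only at jumps of $X$ which are not $r$-large. By assumption it therefore never jumps together with $X'$.

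Let $M$ be either a bounded $\F^{X'}$-martingale or the compensated number of $r$-large jumps of $X$ in a Borel subset of $E$. In both cases $[M,L]=0$, by (M1) in the first case. So $ML$ is a $\G$-martingale. For $s<t$ and $G\in\G_s$ this gives
\[
\E[1_G\,g(U)(M_t-M_s)]=\E[1_G(M_tL_t-M_sL_s)]=0 .
\]
Thus $M$ is an $\HH$-martingale. This means that $X'$ is immersed in $\HH$, and that the $r$-large jumps of $X$ still have the compensator $1_{\Gamma^r_t}(z)K_t(dz)\,dt$ in $\HH$.

\emph{Step 4: reconstruction.} Apply Lemma \ref{lem:rep} in $\HH$ to the $r$-large jumps of $X$, with a map $\delta$ which is a predictable functional of $X$. We keep the name $\HH$ for the extended filtration. Suppose that $\tau_j$ and the path up to $\tau_j$ have been recovered from $(U,N)$; for $j=0$ this holds because $X_0$ is deterministic. Continue the path by $\Psi_j(\Xi_j,U_j)$ and evaluate $\delta$ along this continuation. By \eqref{eq:follow}, and since $\delta_t$ depends only on the path before $t$, the first atom $(t,u)$ of $N$ after $\tau_j$ with $\delta_t(u)\ne\partial$ gives $\tau_{j+1}=t$ and $Z_t=\delta_t(u)$. If there is no such atom, then $\tau_{j+1}=\infty$. After finitely many steps all of $X$ is recovered.
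\end{proof}

\begin{proposition}
If $\mu$ satisfies the self-coupling criterion, it is approximately standard.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:presample} to the coupling from Lemma \ref{lem:split} and write $X=\Phi(U,N)$. Both $X'$ and $N$ are immersed in $\HH$ and have trivial initial $\sigma$-fields. So each of them is independent of $U$, and the identities \eqref{eq:causal} for $(X',N)$ and $(N,X')$ hold conditionally on $U$. Thus, for almost every $u$, the conditional law $\pi_u$ of $(X',N)$ given $U=u$ lies in $\Cpl_{bc}(\mu,\Poi)$. The average of $\E^{\pi_u}\rho_S(X',\Phi(u,N))$ is $\E\rho_S(X',X)<\varepsilon$, so some $u$ has the required property.
\end{proof}

\section{The information topology and the topology induced by \texorpdfstring{$\AW$}{AW}}\label{sec:equal}

Again $\mu$ is a pure jump law. Suppose that $X$ is nearly a function of a noise. If we can attach a noise to $X^n$ with nearly the same joint law, then $X^n$ is nearly the same function of its noise. Identifying the two noises gives a good bicausal coupling. The work lies in attaching the noise.

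For $k\in\N$ put $\lambda:=2^{-k}$ and $m:=k2^k$. The \emph{$k$-th coarse part} of $N$ is $Y=(Y^1,\dots,Y^m)$, where $Y^i$ counts the atoms with $u\in C_i:=[(i-1)\lambda,i\lambda)$. It consists of $m$ independent Poisson processes of rate $\lambda$. The $\sigma$-fields generated by the coarse parts increase to $\sigma(N)$.

\subsection{Couplings with finitely many Poisson processes}
Let $(X,Y)$ be a bicausal coupling of $\mu$ with the law of a coarse part, and let $\G:=\F^{X,Y}$. The jumps of $X$ which occur together with a jump of $Y^i$ have a $\G$-compensator $p^i_t(z)K_t(dz)\,dt$, where $p$ takes values in
\[
\Sigma:=\Big\{p\in\R_+^m:\sum_ip^i\le1\Big\}.
\]
The other jumps of $Y^i$ have intensity $q^i_t:=\lambda-K_t(p^i_t)\ge0$. We call $(p,q)$ the \emph{characteristics} of the coupling.

A \emph{rule} is a pair of predictable functionals $\tilde p_t(z)\in\Sigma$ and $\tilde q_t\in\R^m_+$ of a path $(\omega,y)$. We require that $\tilde q$ is bounded, and that for almost every $\omega$ there is a finite set of jumps of $\omega$ outside which $\tilde p_t(Z_t)=0$ for all $y$.

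A rule is \emph{run} on $X$ as follows. Independently of $X$, attach independent uniform marks $V\in[0,1]$ to its jumps, and take independent Poisson noises $\Pi^1,\dots,\Pi^m$. For $p\in\Sigma$ put $I_i(p):=[p^1+\dots+p^{i-1},\,p^1+\dots+p^i)$. The output $\tilde Y^i$ counts
\begin{itemize}
\item the jumps of $X$ whose mark lies in $I_i(\tilde p_t(Z_t))$, and
\item the atoms $(t,u)$ of $\Pi^i$ with $u<\tilde q^i_t$.
\end{itemize}
Here the rule is evaluated along $(X,\tilde Y)$, which is a finite recursion. In the filtration which reveals $X$, the marks and $\Pi$ as they occur, $X$ is immersed and $\tilde Y^i$ has intensity
\begin{equation}\label{eq:intensity}
\tilde\lambda^i_t:=K_t(\tilde p^i_t)+\tilde q^i_t .
\end{equation}
We write $|\cdot|$ for the $\ell^1$-norm on $\R^m$.

\begin{lemma}\label{lem:rule}
Let $(X,Y)$ have characteristics $(p,q)$ and let $(\tilde p,\tilde q)$ be a rule. Put
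\[
e:=\int_0^1\big(K_t(|p_t-\tilde p_t|)+|q_t-\tilde q_t|\big)\,dt,
\]
evaluated along $(X,Y)$. Then, for every $\varepsilon>0$, the laws of $(X,Y)$ and $(X,\tilde Y)$ differ by at most $m\varepsilon+\P(e>\varepsilon)$ in total variation.
\end{lemma}

\begin{proof}
We first construct marks and noises which produce $Y$ from $(p,q)$. At a jump of $X$, draw $V$ uniformly from $I_i(p_t(Z_t))$ if $Y^i$ jumps, and uniformly from the complement of these intervals if $Y$ does not jump. The marked jump measure then has compensator $K_t(dz)\,dv\,dt$. Apply Lemma \ref{lem:rep}, with $\{1,\dots,m\}\times\R_+$ in place of $\R_+$, to the remaining jumps of $Y$. This gives immersed independent Poisson noises $\Pi^i$ such that these jumps are the atoms with $u<q^i_t$. By the construction in that lemma, $\Pi$ has no atom at a jump time of $X$.

Next we check that, given $X$, the marks and $\Pi$ have the law prescribed for running a rule. Enumerate the jumps of $X$ by stopping times $S_1,S_2,\dots$, each of the form `the $l$-th jump in $E_{k+1}\setminus E_k$', and let $V_a$ be the mark at $S_a$. Take bounded $g_1,\dots,g_n$ with $\int_0^1g_a=1$, and bounded deterministic functions $\gamma^i(t,u)$ with bounded support. Let $\mathcal E$ be the stochastic exponential of $\sum_i\int\gamma^i\,(d\Pi^i-dt\,du)$ and put
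\[
L_t:=\mathcal E_t\prod_{a\le n,\ S_a\le t}g_a(V_a).
\]
Then $L-1$ is a square-integrable martingale. It is the sum of an integral against the compensated $\Pi$ and of an integral against the compensated marked jump measure whose integrand has mean zero in $v$. Both are orthogonal to all integrals against $J-K\,dt$. Since $\mu$ is a pure jump law, $\E[f(X)L_1]=\E f(X)$ for all bounded Borel $f$. These identities determine the conditional law of the marks and of $\Pi$ given $X$, and they hold for the prescribed law.

Now run the rule with the same marks and noises. Until the first discrepancy between $\tilde Y$ and $Y$, the rule is evaluated along $(X,Y)$. The marked jumps and atoms at which $(p,q)$ and $(\tilde p,\tilde q)$, both evaluated along $(X,Y)$, decide differently form a counting process whose compensator is at most $me$. The claim follows from \eqref{eq:lenglart}.
\end{proof}

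\begin{proposition}\label{prop:transfer}
Let $\mu_n\to\mu$ in the information topology, and let $(X,Y)$ be as above. Then there are bicausal couplings $(X^n,Y^n)$ of $\mu_n$ with the law of $Y$ which converge in law to $(X,Y)$, for the product of the Skorokhod topologies.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$.

\emph{Step 1: a continuous rule.} There is a rule with $\P(e>\varepsilon)\le\varepsilon$ in which $\tilde q$ is a grid functional and
\[
\tilde p_t(z)=\sum_{l}a^l_t\,\varphi_l(z)
\]
is a finite sum. Here the $a^l$ are $\Sigma$-valued grid functionals and the $0\le\varphi_l\le1$ are test functions with disjoint supports.

To see this, first replace $p$ by $p1_{E_k}$. The error tends to $0$ as $k\to\infty$, because $K_t(|p_t|)\le m\lambda$. The measure $w\,d\P\,dt\,K_t(dz)$ on $E_{k+1}$ is finite if $w:=(1+\int_0^1K_t(E_{k+1})\,dt)^{-1}$. In $L^1$ of this measure, approximate $p1_{E_k}$ by $\sum_la^l1_{B_l}$, with disjoint compact sets $B_l\subset E_k$ and predictable $\Sigma$-valued $a^l$. Then approximate $1_{B_l}$ by test functions supported in $E_{k+1}$, and $a^l$ by grid functionals, projected onto $\Sigma$. Approximate $q$ by nonnegative grid functionals in $L^1(d\P\,dt)$. As $w>0$, this makes $e$ small in probability.

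By Lemma \ref{lem:rule}, $(X,\tilde Y)$ is within $(m+1)\varepsilon$ of $(X,Y)$ in total variation. With $\tilde\lambda$ from \eqref{eq:intensity}, put
\[
\tilde e:=\int_0^1\sum_i|\tilde\lambda^i_t-\lambda|\,dt .
\]
Along $(X,Y)$ we have $\tilde e\le e$. So along $(X,\tilde Y)$ we have $\P(\tilde e\ge2\varepsilon)\le(m+2)\varepsilon$.

\emph{Step 2: running the rule on $X^n$.} Let $\omega_n\to\omega$ in $\Omega$, where $\omega$ is continuous at the dyadic times. Then the values at the grid points converge. So do the number, times and values of the jumps above any threshold which is not a jump size of $\omega$. On each grid interval, given the values of the output at the earlier grid points, the output is an independent thinning of these jumps together with independent Poisson processes, and the probabilities and rates converge. By induction over the grid intervals, the law of the output on $\omega_n$ converges to that on $\omega$.

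Consequently the output $\tilde Y^n$ on $X^n\sim\mu_n$ satisfies $(X^n,\tilde Y^n)\to(X,\tilde Y)$ in law. By \eqref{eq:triple} this holds jointly with $K^n(\varphi_l)\to K(\varphi_l)$. The quantity $\tilde e$ is an almost surely continuous function of these data. Its counterpart $\tilde e_n$, formed from the intensities $\tilde\lambda^{n,i}$ of $\tilde Y^n$, therefore satisfies
\[
\limsup_n\P(\tilde e_n\ge2\varepsilon)\le(m+2)\varepsilon .
\]

\emph{Step 3: correcting the intensity.} Using fresh randomness, keep each jump of $\tilde Y^{n,i}$ with probability $1\wedge(\lambda/\tilde\lambda^{n,i}_t)$, and add jumps at rate $(\lambda-\tilde\lambda^{n,i}_t)^+$. The resulting processes $Y^{n,i}$ have no common jumps, and they have intensity $\lambda$ in a filtration in which $X^n$ is immersed. So $Y^n$ has the law of $Y$, and $(X^n,Y^n)$ is bicausal. The corrections have total compensator $\tilde e_n$. By \eqref{eq:lenglart},
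\[
\limsup_n\P(Y^n\ne\tilde Y^n)\le(m+4)\varepsilon .
\]
Letting $\varepsilon\to0$ along a diagonal sequence finishes the proof.
\end{proof}

\subsection{From the Skorokhod distance to the uniform distance}

\begin{lemma}\label{lem:uniform}
Let $\mu_n\to\mu$ in the information topology and let $(X,X^n)$ be bicausal couplings with $\E\rho_S(X,X^n)\to0$. Then $\E\rho_\infty(X,X^n)\to0$.
\end{lemma}

\begin{proof}
Realize all couplings on one space with the same $X$. Let $0\le\varphi\le1$ be a test function. By \eqref{eq:triple}, applied with $B^n=K(\varphi)$, we have $K^n(\varphi)\to K(\varphi)$ in $L^1[0,1]$, in probability. By bicausality,
\[
M_t:=\sum_{s\le t}\varphi(Z_s)-\int_0^tK_s(\varphi)\,ds
\]
and its counterpart $M^n$ are local martingales in $\F^{X,X^n}$. For $R>0$ put
\begin{align*}
T&:=1\wedge\inf\Big\{t:\int_0^tK_s(\varphi)\,ds\ge R\Big\},\\
T_n&:=T\wedge\inf\Big\{t:\int_0^tK^n_s(\varphi)\,ds\ge R+1\Big\}.
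\end{align*}
Then $\P(T_n=T)\to1$. As $T$ is predictable, $X$ is almost surely continuous at $T$. Skorokhod convergence therefore gives $M^n_{T_n}-M_{T_n}\to0$ in probability. These variables are bounded in $L^2$, so they tend to $0$ in $L^1$. By Doob's inequality, $\sup_{t\le T_n}|M^n_t-M_t|\to0$ in probability. Since $R$ is arbitrary,
\[
\sup_t|\varphi(Z^n_t)-\varphi(Z_t)|\to0\quad\text{in probability.}
\]

From any subsequence extract a further one along which this holds almost surely for all $\varphi=1\wedge(k\rho-1)^+$, and along which $\rho_S(X,X^n)\to0$ almost surely. Fix such a sample point, and choose time changes $\ell_n$ which tend uniformly to the identity and satisfy $\rho_\infty(X^n,X\circ\ell_n)\to0$. Let $t$ be a jump time of $X$. The size of the jump of $X^n$ at $t$ is eventually bounded below, hence so is that of $X$ at $\ell_n(t)$. As $\ell_n(t)\to t$, this forces $\ell_n(t)=t$ for large $n$. Thus the time changes eventually fix each jump time of $X$, and so $\rho_\infty(X\circ\ell_n,X)\to0$.
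\end{proof}

\begin{proposition}
If the pure jump law $\mu$ is approximately standard, it satisfies \eqref{it:top}.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:causal} it suffices to show that convergence in the information topology implies convergence in $\AW$. Let $\varepsilon>0$ and take a bicausal $(X,N)$ with $\E\rho_S(X,\Phi(N))<\varepsilon$. We may assume that $\Phi$ takes finitely many values and depends only on a coarse part $Y$. The coupling $(X,Y)$ is bicausal. Let $(X^n,Y^n)$ be given by Proposition \ref{prop:transfer}. Since the law of $Y^n$ does not depend on $n$,
\[
\E\rho_S(X^n,\Phi(Y^n))\to\E\rho_S(X,\Phi(Y))<\varepsilon .
\]
Glue $(X,Y)$ and $(Y^n,X^n)$ along $Y=Y^n$. This gives bicausal couplings with $\limsup_n\E\rho_S(X,X^n)<2\varepsilon$. As $\varepsilon$ is arbitrary, Lemma \ref{lem:uniform} yields $\AW(\mu,\mu_n)\to0$.
\end{proof}

\section{Generic couplings with Poisson noise}\label{sec:baire}

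Let $\mu$ be a pure jump law and put $\mathcal C:=\Cpl_{bc}(\mu,\Poi)$. This compact metrizable space contains the product coupling. For $\pi\in\mathcal C$ let
\[
D(\pi):=\inf_\Phi\E^\pi\rho_S(X,\Phi(N)),
\]
where $\Phi$ runs over Borel maps with finitely many values. Being an infimum of continuous functions, $D$ is upper semicontinuous. It vanishes exactly when $X$ is a function of $N$. In that case $X$ is even $\F^N$-adapted, because $N$ is immersed in $\F^{X,N}$. Hence
\[
\mathcal C_1:=\{\pi\in\mathcal C:\F^X\subset\F^N\}=\bigcap_{n}\{D<1/n\}
\]
is a $G_\delta$ set. By the same argument, so is $\mathcal C_2:=\{\pi\in\mathcal C:\F^N\subset\F^X\}$.

The coarse parts generate $\sigma(N)$. So, to approximate $\pi$ within $\mathcal C$, it is enough to approximate the law of $(X,Y)$ under $\pi$ for each coarse part $Y$.

\subsection{The process is a function of the noise}

\begin{proposition}\label{prop:C1}
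If $\mu$ satisfies \eqref{it:top}, then $\mathcal C_1$ is dense in $\mathcal C$. In particular $\mu$ is standard.
\end{proposition}

\begin{proof}
By Baire's theorem it suffices to show that $\{D<\varepsilon\}$ is dense for each $\varepsilon>0$. Fix $\pi\in\mathcal C$ and a coarse part $Y$. Let $\mu_n$ be the step laws of Lemma \ref{lem:sample}. By \eqref{it:top} they converge to $\mu$ both in the information topology and in $\AW$. Let $(X^n,Y^n)\to(X,Y)$ be given by Proposition \ref{prop:transfer}.

The jumps of the pair $(X^n,Y^n)$ form a marked point process with bounded intensity in its natural filtration. The marks at which $Y^{n,i}$ jumps have total intensity $\lambda$. We can therefore choose $\delta_t$ in Lemma \ref{lem:rep} so that it maps $C_i$ to these marks, and $[m\lambda,\infty)$ to the remaining marks and $\partial$. This gives a Poisson noise $N^n$ with coarse part $Y^n$ such that $(X^n,N^n)$ is bicausal and $X^n$ is a function of $N^n$.

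Glue this coupling with a bicausal coupling $(\hat X^n,X^n)$ of $\mu$ and $\mu_n$ for which $\E\rho_\infty(\hat X^n,X^n)\to0$. The law $\pi_n$ of $(\hat X^n,N^n)$ lies in $\mathcal C$. We have $D(\pi_n)\to0$, and $(\hat X^n,Y^n)\to(X,Y)$ in law.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{The noise is a function of the process}
To run a rule we needed randomness independent of $X$. If the jump kernel is diffuse and infinite, then $X$ itself contains a good substitute, in the fine digits of its large jumps and in its very small jumps.

\begin{proposition}\label{prop:C2}
If $K_t$ is diffuse and of infinite mass, $dt\otimes\mu$-almost everywhere, then $\mathcal C_2$ is dense in $\mathcal C$.
\end{proposition}

\begin{proof}
Let $\iota:E\to\R_+$ be a Borel injection which maps $E_{k+1}\setminus E_k$ into $(k,k+1)$, and put $\theta_t(z):=K_t(\{\iota\le\iota(z)\})$. Then $\theta_t$ is an isomorphism modulo null sets from $(E,K_t)$ to $(\R_+,\Leb)$, and both $\theta$ and its inverse are predictable. The image $N^0$ of $J$ under $\theta$ is a Poisson noise which is immersed in $\F^X$.

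Fix $\pi\in\mathcal C$ and a coarse part $Y$, and let $(p,q)$ be the characteristics of $(X,Y)$. The function $\hat p_t(u):=p_t(\theta_t^{-1}(u))$ is integrable for $dt\otimes\pi\otimes du$. For $r\in\N$ let $p^r$ be $1_{\{u<r\}}$ times the conditional expectation of $\hat p$ given the following data: the dyadic intervals of length $2^{-r}$ which contain $t$ and $u$, and the values of $(X,Y)$ at the multiples of $2^{-r}$ before $t$. By martingale convergence, $p^r\to\hat p$ in $L^1$. We may choose $p^r$ with values in $\Sigma$ and such that
\[
q^{r,i}_t:=\lambda-\int p^{r,i}_t(u)\,du\ge0
\]
everywhere. By Lemma \ref{lem:rule}, the output $\tilde Y$ of the rule $(p^r\circ\theta,q^r)$ satisfies $(X,\tilde Y)\to(X,Y)$ in total variation as $r\to\infty$. So we may fix $r$ and approximate $(X,\tilde Y)$.

Let $(t_a,u_a)$, $a\le\nu$, be the atoms of $N^0$ with $u<r$, ordered by time. The rule uses only the marks $V_1,\dots,V_\nu$ of the corresponding jumps, and the restrictions of the $\Pi^i$ to $\{u<\lambda\}$. For an integer $s\ge r$ we substitute
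\begin{itemize}
\item for $V_a$, the fractional part $V^s_a$ of $2^su_a$, and
\item for $\Pi^i$, the restriction $\Pi^{s,i}$ of $N^0$ to $\{u\in s+C_i\}$, shifted to $\{u<\lambda\}$.
\end{itemize}
The resulting output $Y^s$ is $\F^X$-adapted. Its components count the atoms of $N^0$ in disjoint bounded predictable sets $B^i_t\subset\R_+$. Each dyadic interval of length $2^{-r}$ is a union of periods of $u\mapsto2^su\bmod1$. Hence
\[
\Leb(B^i_t)=\int p^{r,i}_t(u)\,du+q^{r,i}_t=\lambda .
\]
Map $B^i_t$ onto $C_i$, and the rest of $\R_+$ onto $[m\lambda,\infty)$, by increasing measure preserving maps. The image $N^s$ of $N^0$ is a Poisson noise which is immersed in $\F^X$ and has coarse part $Y^s$. So the law of $(X,N^s)$ lies in $\mathcal C_2$.

It remains to let $s\to\infty$. We claim that $(F(X),V^s,\Pi^s)\to(F(X),V,\Pi)$ in law for every Borel map $F$ into a Polish space. It suffices to test with $f(X)g(V^s,\Pi^s)$, where $f$ is bounded and Borel and $g$ is bounded and continuous. We may replace $f(X)$ by its conditional expectation given $N^0$, and then by a function of the restriction of $N^0$ to $\{u<R\}$ for some $R\ge r$. For $s\ge R$ the noise $\Pi^s$ is independent of this restriction and has the law of $\Pi$ on $\{u<\lambda\}$. Given $\nu$, the times $t_a$ and the other atoms, $(u_1,\dots,u_\nu)$ is uniform on $[0,r)^\nu$. The claim now follows from the Riemann--Lebesgue lemma.

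The rule depends on the output only through its integer values at finitely many times. It therefore involves only countably many thresholds, each a Borel function of $X$. Let $F(X)$ consist of $X$, these thresholds and the atoms $(t_a,u_a)$. The output is an almost surely continuous function of $(F(X),V,\Pi)$. Hence $(X,Y^s)\to(X,\tilde Y)$ in law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
Suppose that the two conditions hold. By Theorem \ref{thm:main} and Propositions \ref{prop:C1} and \ref{prop:C2}, both $\mathcal C_1$ and $\mathcal C_2$ are dense $G_\delta$ sets. So is their intersection, which consists of the couplings with $\F^X=\F^N$.

Conversely let $\F^X=\F^N$. Then $\mu$ is standard and so satisfies the self-coupling criterion. Both $J$ and $N$ represent all martingales of this filtration. Hence they charge the same times, and the atom of $N$ at a jump time $t$ is $(t,\theta_t(Z_t))$ for a predictable $\theta$. Comparing compensators shows that $\theta_t$ maps $K_t$ to Lebesgue measure on $\R_+$, almost everywhere. Thus $K_t$ is diffuse and infinite.
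\end{proof}

\section{Stable-like processes}\label{sec:stable}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
We use $\rho(x,y)=1\wedge|x-y|$ and write $n(x,z):=\kappa(x,z)|z|^{-d-\alpha}$. Let $\mu$ be the law of $X$. Let $\mu^\varepsilon$ be the step law of the Markov process which starts at $X_0$ and jumps from $y$ to $y+z$ at rate $n(y,z)1_{\{|z|>\varepsilon\}}dz$. We will show that
\begin{equation}\label{eq:stable}
\AW(\mu,\mu^\varepsilon)\to0\qquad\text{as }\varepsilon\to0 .
\end{equation}
This implies that $\mu$ is determined by its characteristics, so it is a pure jump law by \cite[III.4.29]{JS}. Theorems \ref{thm:main} and \ref{thm:iso} then give the result.

\emph{The Lyapunov function.} Choose $\gamma$ with $\max(0,\alpha-\beta)<\gamma<\min(1,\alpha)$. For $0<\varepsilon\le\eta\le1$ put
\[
f(w):=(\eta^2+|w|^2)^{\gamma/2},\qquad\Delta_zf(w):=f(w+z)+f(w-z)-2f(w).
\]
Below, $r:=|w|$, and constants do not depend on $\varepsilon$ or $\eta$. The function $f$ is $\gamma$-H\"older with constant $1$, and its Hessian at $w$ is bounded by $C(\eta+r)^{\gamma-2}$. Therefore
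\begin{equation}\label{eq:second}
|\Delta_zf(w)|\le C\min\big(|z|^2(\eta+r)^{\gamma-2},\,|z|^\gamma\big).
\end{equation}
Since $2^\gamma<2$, there are $R\ge1$ and $c_0>0$ such that $\Delta_wf(w)\le-c_0r^\gamma$ for $r\ge R\eta$.

\emph{The coupling.} Write $x=X_{t-}$, $y=Y_{t-}$ and $w=x-y$, and put
\[
m_w(z):=\frac{1}{2c}(6r)^{-d-\alpha}\,1_{\{|z-4w|\le r\}}\quad\text{if }r\ge R\eta,\qquad m_w:=0\quad\text{otherwise}.
\]
The function $m_w(z)+m_w(z-w)$ is supported in $\{3r\le|z|\le6r\}\cap\{|z|>\varepsilon\}$, and it is at most $n(x,z)\wedge n(y,z)$. Start $Y$ at $X_0$ and let $(X,Y)$ jump with the following intensities with respect to $dz$:
\[
\begin{array}{ll}
(z,z+w)\text{ and }(z+w,z)\text{, each:}&m_w(z),\\[2pt]
(z,z):&\big(n(x,z)\wedge n(y,z)-m_w(z)-m_w(z-w)\big)1_{\{|z|>\varepsilon\}},\\[2pt]
(z,0):&\big(n(x,z)-n(y,z)1_{\{|z|>\varepsilon\}}\big)^+,\\[2pt]
(0,z):&\big(n(y,z)-n(x,z)\big)^+1_{\{|z|>\varepsilon\}}.
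\end{array}
\]
The marginal intensities are $n(x,z)$ and $n(y,z)1_{\{|z|>\varepsilon\}}$. As $Y$ jumps at bounded rate, it can be constructed from $X$ jump by jump, using independent marks on the jumps of $X$ and an independent Poisson noise. Thus $X$ is immersed in the joint filtration. In that filtration the jumps of $Y$ have the compensator which defines $\mu^\varepsilon$. So $Y\sim\mu^\varepsilon$ by \cite[III.1.26]{JS}, and $Y$ is immersed as well, because $\mu^\varepsilon$ is a pure jump law.

\emph{The estimate.} The difference $W:=X-Y$ has a symmetric jump kernel. For an odd truncation function $h$, its drift is the integral of $h(z-z')-h(z)+h(z')$ against the intensities of the jumps $(z,z')$. The integrand vanishes in the last three rows of the table, and the two terms in the first row cancel. So $W$ has no drift.

In the first row $W$ jumps by $-w$ or by $w$, each at a rate which is a constant multiple of $r^{-\alpha}1_{\{r\ge R\eta\}}$. The last two rows have total intensity at most $c(1\wedge r^\beta)|z|^{-d-\alpha}$ for $|z|>\varepsilon$, and at most $c|z|^{-d-\alpha}$ for $|z|\le\varepsilon$. By It\^o's formula, \eqref{eq:second} and $\gamma<\alpha$, the drift of $f(W)$ is at most
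\[
-c_1r^{\gamma-\alpha}1_{\{r\ge R\eta\}}+C(1\wedge r^\beta)(\eta+r)^{\gamma-\alpha}+C\eta^{\gamma-2}\varepsilon^{2-\alpha}.
\]
Choose $r_0>0$ with $Cr_0^\beta\le c_1$. The sum of the first two terms is at most $CR^\beta\eta^{\beta+\gamma-\alpha}$ if $r<R\eta$. It is nonpositive if $R\eta\le r\le r_0$. For $r\ge r_0$ it is at most $C'f(w)$, where $C':=Cr_0^{-\alpha}$. Hence the drift is at most $C'(f(w)+b)$, with
\[
b:=C''\big(\eta^{\beta+\gamma-\alpha}+\eta^{\gamma-2}\varepsilon^{2-\alpha}\big).
\]
So $e^{-C't}(f(W_t)+b)$ is a nonnegative supermartingale, and for every $a>0$
\[
\P\Big(\sup_t|X_t-Y_t|\ge a\Big)\le e^{C'}a^{-\gamma}(\eta^\gamma+b).
\]
Letting first $\varepsilon\to0$ and then $\eta\to0$ proves \eqref{eq:stable}.
\end{proof}

\end{document}
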